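# Low Autocorrelation Models near the Ground State: Soft Spins, and the Limits of the Annealed Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest levels of two models compared by Marinari, Parisi and Ritort. In the deterministic one the energy is the mean square periodic autocorrelation of a binary sequence, which is at least 1 for odd length $N$. Along an infinite sequence of products of two close primes, and for each fixed $t>0$, we construct $\exp(c\sqrt t\,N^{1/4}\log N)$ sequences of energy at most $1+t$. Along an infinite sequence of lengths $4pqr$ we construct $\exp(\frac1{10}N^{1/3}\log N)$ sequences of bounded energy. In the random model the Fourier transform is replaced by a Haar orthogonal matrix. With probability tending to one, its ground state energy density exceeds the annealed bound by a positive constant, yet lies within $10^{-8}$ of $\mathrm e/(32\pi)$. For this random model the Hartree-Fock free energy is exact up to inverse temperature 9.24.

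## 1. Introduction

This paper answers two questions raised by the work of Marinari, Parisi and Ritort [1]. One is about sequences, the other about the disordered model that stands in for them. Both concern the cold phase, for which [1] takes the Random Energy Model as a guide.

The first question is how many very good periodic sequences there can be. The enumerations of [1] suggest few and isolated low states, with a density of states fitted by $2N\mathrm e^{AE}$, where $A$ depends on $N$. To our knowledge the existing constructions with bounded energy give only polynomially many sequences of each length, even after allowing a bounded number of spin flips. We will see that for suitable lengths the number is at least a stretched exponential, already arbitrarily close to the minimum allowed energy. The reason is that certain pairs of spins can be reversed almost for free.

The second question concerns the random orthogonal model. An annealed computation bounds its ground state energy from below, and [1] expects the bound to be very good. We will prove that it can be improved, but by less than $10^{-8}$.

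In section 2 we define the models and state the results. Sections 3 and 4 contain the constructions. In sections 5 and 6 we count single configurations and pairs in the random model, and in section 7 we deduce its phase diagram. Section 8 contains our conclusions.

Several earlier works are close to ours. Mertens and Bessenrodt [2] computed the energy of the two-prime sequence from which section 3 starts, and searched numerically over other ways of filling the zeros of the Jacobi symbol. Xiong and Hall [3] modify Jacobi symbols with several prime factors for the aperiodic problem. Reference [4] surveys the known families. The cancellation between even and odd parts that we exploit is the one that lets [1] choose the last spin of a Legendre sequence freely. The recent proof that the merit factor is unbounded [5] gives energy $o(N)$ for all lengths, whereas we work at energy of order one.

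On the random side, orthogonally invariant *quadratic* Hamiltonians are treated at high temperature in [6, 7], and by a variational formula at all temperatures in [8]. We know of no rigorous evaluation for the quartic model of [1]. We use the second moment method, as [9] does for the symmetric perceptron, followed by concentration as in [10]. Improving a first moment bound by counting only local optima is an idea from random satisfiability [11].

## 2. Definition of the Models and Results

**The periodic model.** For $\sigma:\mathbb Z_N\to\{\pm1\}$ let

$$C_k=\sum_j\sigma_j\sigma_{j+k},\qquad H=\frac1{N-1}\sum_{k\ne0}C_k^2 .$$

Let $\mathcal N_N(E)$ count the sequences with $H\le E$. A typical sequence has $H\approx N$, and for odd $N$ every sequence has $H\ge1$. We write $\hat f(\xi)=\sum_jf_j\mathrm e^{2\pi ij\xi/N}$, and $\|\cdot\|$ for the Euclidean norm over frequencies. Parseval's identity gives

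$$H=\frac{\big\||\hat\sigma|^2-N\big\|^2}{N(N-1)} .\tag{1}$$

**Theorem 1.** *Let $N=pq\equiv3\pmod 4$ tend to infinity, where $p<q$ are primes and $q-p=o(\sqrt p)$. Such a sequence of lengths exists. For every fixed $t>0$,*

$$\log\mathcal N_N(1+t)\ge\Big(\frac{\sqrt t}{32}-o(1)\Big)N^{1/4}\log N .$$

**Theorem 2.** *For every $D$ there is $K$ with the following property. If $p,q,r$ are distinct, sufficiently large primes differing by at most $D$, and $N=4pqr$, then*

$$\mathcal N_N(K)\ge\Big(\frac{r-1}2\Big)!\ge\exp\Big(\frac1{10}N^{1/3}\log N\Big).$$

*For some $D$ there are infinitely many such $N$. The same bound holds for $N=pqr$ if in addition $p\not\equiv q\pmod4$.*

**The random model.** Let $N=2n$ and let $O$ be Haar distributed on $O(N)$. Write $z\in\mathbb R^N$ as $(z_1,\dots,z_n)$ with $z_i\in\mathbb R^2$, and set

$$u_i=\tfrac12|z_i|^2,\qquad e(z)=\frac1n\sum_i(u_i-1)^2,\qquad \tilde H(\sigma)=Ne(O\sigma).$$

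Thus $\tilde H=\frac12\sum_i|z_i|^4-N$ at $z=O\sigma$. This is the orthogonal model of [1], shifted and scaled to the normalization of $H$. Its free energy density is

$$f_N(\beta)=-\frac1{\beta N}\log\sum_\sigma \mathrm e^{-\beta\tilde H(\sigma)} .$$

The Hartree-Fock solution of [1] can be put as follows. For $\beta\ge0$ take the probability density

$$\nu(u)\propto\exp\{-\mu u-2\beta(u-1)^2\},\qquad u\ge0,$$

with $\mu$ chosen to make its mean 1. Its variance $\epsilon(\beta)=1-8\beta+160\beta^2+\dots$ decreases continuously from 1 to 0. Let $h(\epsilon)$ be the entropy of the density with variance $\epsilon$. It is the largest entropy of a law on $[0,\infty)$ with mean 1 and variance at most $\epsilon$. The function

$$s(\epsilon)=\log2+\tfrac12\big(h(\epsilon)-1\big)$$

is increasing and concave, with $s'(\epsilon(\beta))=\beta$. Its zero $\epsilon_A$ is the annealed bound. We define

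$$f_{HF}(\beta)=\min_{0<\epsilon\le1}\Big(\epsilon-\frac{s(\epsilon)}\beta\Big),\qquad f_A(\beta)=\min_{\epsilon_A\le\epsilon\le1}\Big(\epsilon-\frac{s(\epsilon)}\beta\Big),$$

so that $f_A$ is the Hartree-Fock solution frozen at zero entropy. Finally let

$$\epsilon_*=\frac{\mathrm e}{32\pi}=0.027039249\ldots$$

We will see that $\epsilon_*\le\epsilon_A<\epsilon_*+10^{-8}$. (The estimate quoted in [1] is about 0.025.)

**Theorem 3.** *Let $N\to\infty$ through even values.*

*(a) There is $c>0$ such that, with probability tending to one,*

$$\epsilon_A+c\le\min_\sigma\tilde H(\sigma)/N\le\epsilon_*+10^{-8}.$$

*(b) For $0<\beta\le9.24$, $f_N(\beta)\to f_{HF}(\beta)$ in probability. For every fixed $\beta>0$, with probability tending to one,*

$$f_A(\beta)-o(1)\le f_N(\beta)\le f_A(\beta)+10^{-8}.$$

*(c) With probability tending to one, any two configurations with energy density at most $\epsilon_*+10^{-8}$ have an overlap $\rho=\sigma\cdot\sigma'/N$ satisfying $|\rho|<0.002$ or $|\rho|>1-2\cdot10^{-6}$.*

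## 3. Soft Spins for a Product of Two Primes

We write $\chi$ for the Legendre symbol modulo whichever prime its argument belongs to, and $\Delta$ for the indicator of 0. Modulo $p$ the autocorrelation of $\chi$ is $p\Delta-1$, and $\hat\chi=g_p\chi$ with $|g_p|^2=p$.

The transform of a real even function is real, and that of a real odd function is imaginary. So when an even and an odd function are added, their autocorrelations add with no cross term.

Identify $\mathbb Z_N$ with $\mathbb Z_p\times\mathbb Z_q$ and put $d=q-p$. Choose any set $A=-A\subset\mathbb Z_q\setminus\{0\}$, and let $a=|A|$. With $w=1-\Delta-2\cdot\mathbf 1_A$, define

$$\sigma_A(x,y)=\chi(x)\chi(y)+\Delta(x)w(y)-\Delta(y).$$

This is a binary sequence. For empty $A$ it is the classical two-prime sequence.

Since $pq\equiv3\pmod4$, the first term is odd. The other two are even. Hence

$$C_{(x,y)}=(p\Delta(x)-1)(q\Delta(y)-1)+\Delta(x)C^w_y+p\Delta(y)-2w(y),$$

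where $C^w$ is the autocorrelation of $w$. Put $R(y)=|A\cap(A-y)|$. For $y\neq0$ we have $C^w_y=q-2-4a+4\cdot\mathbf 1_A(y)+4R(y)$, and therefore

$$C_{(x,y)}=\begin{cases}-1+4\cdot\mathbf 1_A(y)&x\ne0,\ y\ne0,\\ 1-d&x\ne0,\ y=0,\\ d-3-4a+8\cdot\mathbf 1_A(y)+4R(y)&x=0,\ y\ne0.\end{cases}\tag{2}$$

Since $0\le R\le a$, it follows that

$$H(\sigma_A)\le1+\frac{8ap+pd^2+q(d+4a+5)^2}{N-1}.$$

If $d=o(N^{1/4})$ and $a=O(N^{1/4})$, the right side is $1+16a^2/\sqrt N+o(1)$. We can thus choose an even $a=(\sqrt t/4-o(1))N^{1/4}$ for which every $\sigma_A$ has energy at most $1+t$. The logarithm of the number of sets $A$ is

$$\log\binom{(q-1)/2}{a/2}=(1+o(1))\,\frac a8\log N .$$

This is the bound of Theorem 1.

It remains to find the lengths. For fixed $\vartheta>1/6$, the interval $(y,y+X^\vartheta]$ contains primes in both odd classes modulo 4 for all $y\in[X,2X]$ outside a set of measure $o(X)$ [12]. Taking $\vartheta=1/3$ completes the proof. ∎

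Formula (2) also bounds the gap. If $q=p+2$, the empty set gives a ground state with $H=1$. Reversing one pair of spins, with $A=\{\pm y\}$, costs only $(96+o(1))N^{-1/2}$.

The Legendre ground states studied in [1] have no such pairs. Let $N\equiv3\pmod4$ be prime, and let $\sigma=\chi+\psi$ be binary, differing from $\chi$ at the origin and at $k$ other sites, where $1\le k\le\sqrt N/10$. The odd part of $\psi$ has squared norm at least $2k$. So the cross term in $|\hat\sigma|^2-N$ has norm at least $N\sqrt{8k}$ over the nonzero frequencies. On the other hand

$$\big\||\hat\psi|^2\big\|\le(2k+1)\sqrt{N(4k+1)}\le0.7N\sqrt k .$$

By (1), $H\ge4k$.

## 4. Three Primes and a Larger Density of States

With three primes the Jacobi symbol vanishes on three planes, and so does its transform. We will fill each plane of sites so as to supply one missing plane of frequencies. We then look for soft pairs in one of the planes.

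Let $N=mpqr$, where $m=4$, or $m=1$ and $p\not\equiv q\pmod 4$. Write sites as $(k,x,y,z)\in\mathbb Z_m\times\mathbb Z_p\times\mathbb Z_q\times\mathbb Z_r$. Implied constants in this section depend only on $D$.

For $m=4$ take $P=(-1,1,1,1)$, indexed from 0, and $P'(k)=P(k-1)$. For $m=1$ take $P=P'=1$. In both cases $P$ is even and $|\hat P|^2=|\hat P'|^2=m$. Define

$$F=P(k)\chi(x)\chi(y)\chi(z)+P'(k)\big[\Delta(x)\chi(z)+\Delta(y)\chi(x)+\Delta(z)\chi(y)\big].$$

Exactly one of the four terms is nonzero at each site with $(x,y,z)\ne0$. Thus $\sigma^0=F+P'(k)\Delta(x)\Delta(y)\Delta(z)$ is binary. At the frequency $(l,\xi,\eta,\zeta)$,

$$\hat F=\hat P\,g_pg_qg_r\,\chi(\xi)\chi(\eta)\chi(\zeta)+\hat P'\big[qg_r\Delta(\eta)\chi(\zeta)+rg_p\Delta(\zeta)\chi(\xi)+pg_q\Delta(\xi)\chi(\eta)\big].$$

Again exactly one term is nonzero unless $(\xi,\eta,\zeta)=0$. When $\xi,\eta,\zeta$ are all nonzero, $|\hat F|^2=N$. At $m$ frequencies $\hat F=0$. At the remaining $O(p^2)$ frequencies, $|\hat F|^2=N+O(p^2)$. Consequently

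$$\big\||\hat F|^2-N\big\|^2=O(N^2),\qquad \max|\hat F|^2=O(N).\tag{3}$$

The first term of $F$ has parity $\theta=\chi_p(-1)\chi_q(-1)\chi_r(-1)$. Choose $k_0$ so that

$$P'(-k_0)\chi_r(-1)=-\theta P'(k_0).$$

For $m=4$ one of $k_0=0,1$ works, because $P'(-1)=-P'(1)$. For $m=1$ the condition is our assumption on $p$ and $q$.

For $z=1,\dots,(r-1)/2$ choose distinct elements $y_z\in\mathbb Z_q$, and let $v_z=(k_0,0,y_z,z)$. Reverse the spins of $\sigma^0$ at all the sites $\pm v_z$, and call the result $\sigma=\sigma^0+\psi$. There are at least $((r-1)/2)!$ choices, and they give different sequences. Since $\sigma^0(k,0,y,z)=P'(k)\chi(z)$ for $z\ne0$, the function $\psi$ has parity $-\theta$.

Put $\phi=\sigma-F$. Then

$$|\hat\sigma|^2-N=(|\hat F|^2-N)+2\,\mathrm{Re}\big(\overline{\hat F}\hat\phi\big)+|\hat\phi|^2 .$$

We show that each term has squared norm $O(N^2)$. For the first this is (3). For the last, $\phi$ is bounded and has $O(p)$ nonzero entries, so

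$$\sum|\hat\phi|^4\le\max|\hat\phi|^2\,\|\hat\phi\|^2=O(p^2)\,O(Np)=O(N^2).$$

In the middle term $\hat\phi=\hat P'+\hat\psi$. The part containing $\hat P'$ is $O(\sqrt N)$ at each frequency, which is small enough. The part containing $\hat\psi$ *vanishes* when $\xi,\eta,\zeta$ are all nonzero, since there $\hat F$ agrees with the transform of a function of parity $\theta$.

By (3) it now suffices to show that $\sum|\hat\psi|^2=O(N)$ on each of the three planes. Parseval's identity on the plane $\zeta=0$ reads

$$\sum_{\zeta=0}|\hat\psi|^2=\frac Nr\sum_{k,x,y}\Big(\sum_z\psi(k,x,y,z)\Big)^2 .$$

Every line parallel to the $x$, $y$ or $z$ axis contains at most two reversed spins. So the right side is at most $(2N/r)\sum\psi^2=O(N)$. The other two planes are treated in the same way.

By (1) all these sequences have bounded energy. Stirling's formula gives

$$\log\Big(\frac{r-1}2\Big)!=\Big(\frac1{6m^{1/3}}+o(1)\Big)N^{1/3}\log N,$$

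and the coefficient exceeds $1/10$. Finally, Maynard [13] proved that for some $D$ there are infinitely many triples of primes in intervals of length $D$. This proves Theorem 2. ∎

## 5. The Annealed Entropy of the Random Model

From now on $X(\epsilon)$ is the number of configurations with $\tilde H\le\epsilon N$. We fix $0<\epsilon<1$ and let $\nu$ be the density of section 2 with variance $\epsilon$. Constants $C$ may depend on $\epsilon$. We need the moments of $X$ up to polynomial factors.

**Lemma 1.** *Let $k\in\{1,2\}$, and let $\sigma^1,\dots,\sigma^k$ have overlap matrix $Q$ with $\det Q\ge1/N$. For $x^a\in\mathbb R^2$ and $u^a=|x^a|^2/2$ put*

$$\Psi=b\sum_a(u^a-1)^2+\sum_{a,a'}M_{aa'}\,x^a\cdot x^{a'}+M_0,$$

$$\bar\Psi=kb\epsilon+2\sum_{a,a'}M_{aa'}Q_{aa'}+M_0,$$

*where $0\le b=O(1)$ and $M_{aa'}=O(N)$. Then, uniformly in $Q$,*

$$\mathbb P\{e(O\sigma^a)\le\epsilon\text{ for all }a\}\le N^C\left[\frac{\mathrm e^{\bar\Psi}\int \mathrm e^{-\Psi}}{(2\pi \mathrm e)^k\det Q}\right]^n .$$

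*Proof.* Let $G$ be an $N\times k$ matrix with independent centered Gaussian rows of covariance $Q$. Write $G=U\Gamma^{1/2}$, where $\Gamma=G^TG$. The frame $U$ is uniform and independent of $\Gamma$, and $Z=U(NQ)^{1/2}$ has the law of $(O\sigma^a)_a$.

Let $W$ be the event that $\Gamma$ is within $N^{-10}$ of $NQ$ in operator norm. It is independent of $Z$. It has probability at least $N^{-C}$, because $Q^{-1/2}\Gamma Q^{-1/2}$ is a standard Wishart matrix, whose density near $NI$ is at least $cN^{-3/2}$.

On $W$ the matrix $G$ is within $N^{-5}$ of $Z$, and the Gaussian density at $G$ is at most $C[(2\pi\mathrm e)^k\det Q]^{-n}$. If $Z$ also satisfies the energy constraints, the sum of $\Psi$ over the $n$ blocks of $G$ is at most $n\bar\Psi+O(1)$. The set of matrices with this last property has Lebesgue measure at most $C(\mathrm e^{\bar\Psi}\int\mathrm e^{-\Psi})^n$. Multiply by the density bound and divide by $\mathbb P(W)$. ∎

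**Lemma 2.** $N^{-C}\mathrm e^{Ns(\epsilon)}\le\mathbb EX(\epsilon)\le N^C\mathrm e^{Ns(\epsilon)}$.

*Proof.* The function $\tilde\nu(x)=\nu(|x|^2/2)/(2\pi)$ is a density on $\mathbb R^2$ with entropy $h(\epsilon)+\log2\pi$. Lemma 1 with $\Psi=-\log\tilde\nu$ gives the upper bound.

For the lower bound represent $u_i$ as $nv_i/\sum_jv_j$, with independent standard exponential variables $v_i$. Consider the event

$$\Big|\sum v_i-n\Big|\le1,\qquad n\epsilon-2K\le\sum(v_i-1)^2\le n\epsilon-K .$$

For a large constant $K$ it implies $\sum(u_i-1)^2\le n\epsilon$. On this event

$$\prod \mathrm e^{-v_i}\Big/\prod\nu(v_i)=\exp\{n(h(\epsilon)-1)+O(1)\}.$$

Under $\nu^{\otimes n}$ the event has probability at least $c/n$. This is the local limit theorem [14]: a sum of $n$ independent copies of a centered, nonlattice vector in $\mathbb R^2$ with finite nondegenerate covariance falls in a fixed rectangle with probability of order $1/n$. We apply it to $(v-1,(v-1)^2-\epsilon)$. ∎

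We also need $s$ numerically. Put

$$\bar s(\epsilon)=\tfrac14\log(\epsilon/\epsilon_*),\qquad\omega(\epsilon)=\tfrac12\epsilon^{-1/2}\mathrm e^{-1/(2\epsilon)} .$$

Then

$$\bar s-\tfrac12\omega\le s\le\bar s\qquad(0<\epsilon\le0.08).\tag{4}$$

The upper bound is the Gaussian entropy bound $h\le\frac12\log(2\pi\mathrm e\epsilon)$.

For the lower bound, condition a Gaussian of mean 1 and variance $\epsilon$ to lie in $[0,2]$. The mean stays 1 and the variance decreases. Let $L=\epsilon^{-1/2}$, let $\varphi$ be the standard normal density at $L$, and let $J\ge1-2\varphi/L$ be the probability of the interval. The entropy lost is

$$-\log J+L\varphi/J\le(L+2/L)\varphi/J\le\omega,$$

which proves (4).

Set $\epsilon_1=\epsilon_*+8\cdot10^{-9}$. We have $\omega<3\cdot10^{-8}$ for $\epsilon\le0.0271$, and $\bar s(\epsilon_1)>7\cdot10^{-8}$. Hence $\epsilon_*\le\epsilon_A<\epsilon_1$.

## 6. A Two-Replica Computation

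**Lemma 3.** *For fixed $\epsilon\in[\epsilon_1,1)$, $\mathbb EX(\epsilon)^2\le N^C\mathrm e^{2Ns(\epsilon)}$.*

*Proof.* Let $Y(\delta)$ be the expected number of ordered pairs counted by $X(\epsilon)^2$ at Hamming distance $\delta N$. Their overlap is $\rho=1-2\delta$. By spin reversal we may assume $\delta\le1/2$.

Let $g$ be the binary entropy. There are at most $2^N\mathrm e^{Ng(\delta)}$ pairs at this distance. We call $S$ an *exponent* if $Y(\delta)\le N^C\mathrm e^{NS}$, with $C$ independent of $\delta$. We must always find an exponent at most $2s$.

*Distant pairs, $\delta\ge0.07$.* We first note that $\int u^j\nu\le j!$. The ratio $\nu(u)/\mathrm e^{-u}$ is log-concave, so it is at least 1 exactly on an interval. Let $\ell$ be the affine function agreeing with $u^j$ at the endpoints of that interval. Then $(u^j-\ell)(\nu-\mathrm e^{-u})\le0$ everywhere. The two densities have the same mass and mean, so integration gives the claim.

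Averaging over angles now yields, for $|\tau|<1$,

$$\iint\tilde\nu(x)\tilde\nu(x')\mathrm e^{\tau x\cdot x'}=\sum_j\tau^{2j}\frac{(\int u^j\nu)^2}{(j!)^2}\le\frac1{1-\tau^2}.$$

Apply Lemma 1 with $\Psi=-\log\tilde\nu(x)-\log\tilde\nu(x')-\tau x\cdot x'$ and $\tau=2\rho/3$. This gives the exponent $2s-T(\rho)$, where

$$T(\rho)=\log2-g(\delta)+\tfrac23\rho^2+\tfrac12\log(1-\tfrac49\rho^2)+\tfrac12\log(1-\rho^2).$$

Since $\log2-g=\sum_{j\ge1}\rho^{2j}/(2j(2j-1))$, all coefficients of $T$ from $\rho^4$ on are nonpositive. So $T/\rho^2$ decreases. As $T(0.86)>0.06$, we obtain the exponent

$$2s-0.08\rho^2\qquad(0.07\le\delta\le\tfrac12).\tag{5}$$

*Close pairs, easy cases.* Dropping the constraint on the second configuration gives the exponent $s+g(\delta)$. This settles $\delta=0$, since $s>0$. It also settles all $\delta\le0.07$ when $\epsilon\ge0.08$, since $s(0.08)>0.26>g(0.07)$ by (4).

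*Close pairs, $0<\delta\le0.07$ and $\epsilon\le0.08$.* Put $a=|x+x'|^2/8$ and $y=|x-x'|^2/8$. Let $\gamma$ be the squared cosine of the angle between $x+x'$ and $x-x'$. Then

$$\tfrac12\big[(u-1)^2+(u'-1)^2\big]=(a+y-1)^2+4ay\gamma .$$

Lebesgue measure becomes $4(2\pi)^2\,da\,dy$ times the uniform average over the angle. In Lemma 1 choose

$$\Psi=\frac{(a+y-1)^2+4ay\gamma}{2\epsilon}+\frac y\delta,\qquad\bar\Psi=\frac32 .$$

The numerator is at least $(a+y-1)^2$. Completing the square shows that it is also at least $(a+y-1+2y\gamma)^2+4y\gamma(1-2y)$. With $\lambda=2y\gamma/\epsilon$, we get

$$\int_0^\infty \mathrm e^{-\Psi}da\le\sqrt{2\pi\epsilon}\;\mathrm e^{-y/\delta}\mathrm e^{-\lambda(1-2y)_+}\le\sqrt{2\pi\epsilon}\;\mathrm e^{-y/\delta}\big[\mathrm e^{-\lambda}+2y(1-\mathrm e^{-\lambda})\big].$$

The second inequality is convexity when $2y\le1$, and is immediate otherwise.

The integral of the last expression over $y$ is $\sqrt{2\pi\epsilon}\,\delta[v+2\delta(1-v^2)]$, where $v=(1+2\delta\gamma/\epsilon)^{-1}$. The angular average of $v$ is $\kappa=(1+2\delta/\epsilon)^{-1/2}$, and that of $v^2$ is at least $\kappa^2$. Since $\det Q=4\delta(1-\delta)$, Lemma 1 gives the exponent

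$$\bar s+g(\delta)+\tfrac12\log\frac{\kappa+2\delta(1-\kappa^2)}{1-\delta}.$$

Now use

$$\kappa+2\delta(1-\kappa^2)=\kappa\Big(1+\frac{4\delta^2}{\sqrt{\epsilon(\epsilon+2\delta)}}\Big)$$

and $\epsilon\ge\epsilon_*$. The exponent is at most

$$2\bar s(\epsilon)+V(\delta)-\frac14\log\frac{\epsilon+2\delta}{\epsilon_*+2\delta},\tag{6}$$

where

$$V(\delta)=g(\delta)-\tfrac12\log(1-\delta)-\tfrac14\log\Big(1+\frac{2\delta}{\epsilon_*}\Big)+\frac{2\delta^2}{\sqrt{\epsilon_*(\epsilon_*+2\delta)}} .$$

Because $73.9<2/\epsilon_*<74$, we have $V(\delta)\le\delta\,[A(\delta)-B(\delta)]$, with

$$A=1+\log\frac1\delta,\qquad B=\frac{\log(1+73.9\delta)}{4\delta}-\frac{74\delta}{\sqrt{1+73.9\delta}}-\frac1{2(1-\delta)} .$$

Both $A$ and $B$ are decreasing, so five evaluation points suffice:

| $\delta$ | $10^{-6}$ | $10^{-3}$ | 0.03 | 0.06 | 0.07 |
|---|---|---|---|---|---|
| $A$, rounded up | 14.82 | 7.91 | 4.51 | 3.82 | 3.66 |
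| $B$, rounded down | 17.97 | 17.25 | 7.98 | 4.61 | 3.87 |

On each interval compare $A$ at the left end with $B$ at the right end. Below $10^{-6}$ use $\delta(A(\delta)-17.97)\le \mathrm e^{-17.97}$. We find

$$V\le-2\cdot10^{-6}\ \text{ on }[10^{-6},0.07],\qquad V\le2\cdot10^{-8}\ \text{ on }(0,10^{-6}].\tag{7}$$

By (4), the expression (6) is at most $2s$ provided that

$$\frac14\log\frac{\epsilon+2\delta}{\epsilon_*+2\delta}-\omega(\epsilon)-V(\delta)\ge0 .$$

The function $\omega$ is convex on $(0,0.08]$, so the left side is concave in $\epsilon$. It is enough to check the two endpoints.

- At $\epsilon=0.08$ the first term exceeds $0.06$, while $\omega+V<0.004$.
- At $\epsilon=\epsilon_1$ with $\delta\le10^{-6}$, the first term exceeds $7\cdot10^{-8}$, while $\omega+V<5\cdot10^{-8}$.
- At $\epsilon=\epsilon_1$ with $\delta\ge10^{-6}$, we have $\omega+V<0$.

Summing over the $N+1$ distances proves the lemma. ∎

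## 7. The Phase Diagram of the Random Model

We can now prove Theorem 3.

**Existence of low states.** Fix $\epsilon\in[\epsilon_1,1)$. By Lemmas 2 and 3 and the Paley-Zygmund inequality, the set $\mathcal E$ of matrices with $X(\epsilon)\ge\frac12\mathbb EX(\epsilon)$ has probability at least $N^{-C}$.

Changing the sign of a column of $O$ only permutes the energies, so we may work on $SO(N)$. There a function that is 1-Lipschitz in the Hilbert-Schmidt norm deviates from its mean by $t$ with probability at most $2\mathrm e^{-cNt^2}$ [15]. Applied to the distance from $\mathcal E$, this shows that the mean distance is $O(\sqrt{\log N/N})$. So with probability tending to one, $O$ is within $N^{-1/3}$ of some $O'\in\mathcal E$.

Write $\Phi(z)=\sum|z_i|^4$, which equals $4n(1+e(z))$ when $|z|^2=N$. The function $\Phi^{1/4}$ is a norm dominated by the Euclidean norm, and $|O\sigma-O'\sigma|\le N^{1/6}=o(N^{1/4})$. Hence, with probability tending to one,

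$$X(\epsilon+o(1))\ge N^{-C}\mathrm e^{Ns(\epsilon)}.\tag{8}$$

Taking $\epsilon=\epsilon_1$ gives the upper bound in (a).

**The free energy.** Apply Markov's inequality and Lemma 2 on a fine grid of energies. With probability tending to one there are no states below $\epsilon_A-o(1)$, and $f_N\ge f_A-o(1)$. In the other direction, (8) gives

$$f_N\le\min_{\epsilon_1\le\epsilon\le1}\big(\epsilon-s(\epsilon)/\beta\big)+o(1).$$

Since $s$ increases, this minimum exceeds $f_A$ by at most $\epsilon_1-\epsilon_A\le8\cdot10^{-9}$. Both minima equal $f_{HF}$ when $\beta\le s'(\epsilon_1)$. By concavity and (4),

$$s'(\epsilon_1)\ge10^5\Big[\tfrac14\log\Big(1+\frac{10^{-5}}{\epsilon_1}\Big)-1.5\cdot10^{-8}\Big]>9.24 .$$

This proves (b).

**The overlaps.** At $\epsilon=\epsilon_*+10^{-8}$ we have $2s\le2\bar s<2\cdot10^{-7}$. The exponent (5) is then uniformly negative for $0.002\le\rho\le0.86$. By (7), so is (6) for $10^{-6}\le\delta\le0.07$. Markov's inequality gives (c).

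**The annealed bound is not attained.** We will show that being stable against single flips has an exponential price. Two preliminary facts hold with probability tending to one.

First, every column $o_j$ of $O$ satisfies $\Phi(o_j)\le C/N$. Indeed a column is a normalized Gaussian vector. Fourth moment bounds on the two sums involved show that it fails this test with probability $O(N^{-2})$.

Second, for $z=O\sigma$ let $w$ be the component of $\nabla\Phi(z)$ orthogonal to $z$. With $\lambda=1+e(z)$, a direct computation gives

$$\nabla\Phi(z)=8\lambda z+w,\qquad|w|^2=128\sum_iu_i(u_i-\lambda)^2 .$$

We claim that for a small constant $\eta>0$, every $\sigma$ with $e(z)\le1$ has $|w|^2\ge128\eta n$.

To see this, fix $\sigma$ and use the exponential variables $v_i$ of Lemma 2. Their sum is independent of $(u_i)$, and lies in $[n/2,2n]$ with probability at least $1/2$. In that case a violation implies $\sum v_i(v_i-\lambda')^2\le8\eta n$ for some $\lambda'\in[1/2,4]$. At least half of the $v_i$ are then within $C\sqrt\eta$ of $0$ or of $\lambda'$. A union bound over a grid of values of $\lambda'$ and over subsets bounds the probability by

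$$C\eta^{-1/2}\,2^n\,(C\sqrt\eta)^{n/2}.$$

For small $\eta$ and large $N$ this is below $3^{-N}$. Summing over $\sigma$ proves the claim.

Now reverse spin $j$ in a configuration with $e(z)\le1$. Taylor's formula, the Cauchy-Schwarz inequality and the first fact give

$$\Phi(z-2\sigma_jo_j)-\Phi(z)\le-2\sigma_jo_j\cdot\nabla\Phi(z)+C\big(\sqrt{\Phi(z)\Phi(o_j)}+\Phi(o_j)\big)\le-2\sigma_jo_j\cdot w+C' .$$

In the last step we also used $\sigma_jo_j\cdot z=1$. So for an absolute constant $K$, a ground state with $e(z)\le1$ must satisfy

$$|w|^2\ge128\eta n,\qquad\sigma_j(O^Tw)_j\le K\quad\text{for all }j.\tag{9}$$

Fix $\sigma$ and condition on $z=O\sigma$, which determines $w$. The vector $(\sigma_j(O^Tw)_j)_j$ is uniform on the sphere of radius $|w|$ orthogonal to $(1,\dots,1)$. Represent it as $|w|(G-\bar G)/|G-\bar G|$, where $G$ is a standard Gaussian vector and $\bar G$ is the mean of its entries.

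Outside an event of probability $\mathrm e^{-cN}$ we have $|G|^2\le4N$ and $|\bar G|\le1$. Then (9) forces every $G_j$ to lie below a fixed constant. So (9) has conditional probability at most $\mathrm e^{-c_0N}$, with $c_0>0$ independent of $z$.

The expected number of configurations that satisfy (9) and have energy density at most $\epsilon$ is therefore at most $N^C\mathrm e^{N(s(\epsilon)-c_0)}$. Choose $\epsilon\in(\epsilon_A,1)$ with $s(\epsilon)<c_0$. With probability tending to one the ground state lies above this $\epsilon$. This completes (a), and the proof of Theorem 3. ∎

## 8. Conclusions

For the random orthogonal model, the frozen Hartree-Fock solution gives the free energy to within $10^{-8}$ at every temperature, and the lowest states have the two-valued overlap structure expected from one step of replica symmetry breaking, up to the errors in Theorem 3(c). The solution is nevertheless not exact, because the ground state lies strictly above the annealed bound. We have not computed the difference or proved that it converges, and we have not treated the unitary variant.

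In the deterministic model, the isolation of the low states depends on the arithmetic of the length. Legendre ground states are locally rigid. Suitable products of two or three close primes carry stretched-exponentially many sequences of bounded energy. These lengths have density zero, and we have no matching upper bound on the density of states. Our results leave open the order of the transition in the deterministic model.
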